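# The Worst-Case Outage Tolerance of Over-the-Air Federated Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this letter, we study how much device outage the over-the-air federated multi-task learning (OA-FMTL) scheme of Ma et al. can tolerate. In that scheme, a device selects the $k$ largest of its $d$ accumulated gradient entries and clears them, even when a deep fade keeps it silent. We assume a smooth strongly convex global loss, an integer ratio $d/k$, worst-case outage schedules, and local gradients whose mean square is at most $\beta$ times the squared global gradient. For fixed $\beta>1$ and $k/d\to0$, the largest silent share of the data per round at which some learning rate guarantees convergence is asymptotic to $\sqrt{k/d}/\sqrt{\beta-1}$ for $\beta\le2$, and to $2\sqrt{k/d}/\beta$ for $\beta\ge2$. If the gradient bound holds at every device, the same constant applies for $\beta\le2$ and the same order in $k/d$ for $\beta>2$. The converse is an example, with smooth non-convex local losses, in which training stalls despite perfect decoding. We also show that ranking coordinates by accumulated energy removes the dependence on $k/d$. Under the per-device bound, this rule tolerates every silent share $q$ with $\beta q\ln(e/q)<1$.

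## I. Introduction

The uplink is a main bottleneck of federated learning at the wireless edge. A common remedy combines top-$k$ sparsification, error accumulation and over-the-air aggregation [2]. The OA-FMTL framework [1] applies this design to several tasks sharing a fading channel, and silences the devices whose channels are weak. Its analysis adds up a sparsification error, a user selection error and a decoding error. Let $q$ be the silent share of the data, $\beta$ the gradient dissimilarity constant, and $r=\sqrt{1-k/d}$. In the long run, the bound in [1, Theorem 1] contracts only if
$$12\beta\left(\frac{r^2}{(1-r)^2}+q^2\right)<1 .$$
This requires $k/d>0.94$, whereas the experiments in [1] use $k/d=0.1$. One might hope that a smaller learning rate removes the first term and leaves a condition on $q$ that does not involve $k$.

Existing work does not appear to decide this question. The follow-up [3] replaces device selection by phase alignment. The authors in [5], [6] obtained tight rates for error feedback with general contractive compressors when every message arrives. Error feedback was analyzed under random participation in [7], and sufficient conditions for Byzantine robustness were given in [8]. Without compression, the authors in [9] gave guarantees under adversarial unavailability for $q$ of order $1/\beta$, and those in [10] found a Byzantine breakdown point of the same order. With top-$k$ sparsification, the usual bound on the accumulated error [2], [4] allows a message to be about $d/k$ times as long as a gradient, and so accommodates only $q$ of order $k/d$.

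In this letter, we show that the worst-case tolerance has order $\sqrt{k/d}$ for each fixed $\beta>1$, and we find its asymptotic constant under a mean-square gradient bound. Specifically, error accumulation can gather the whole useful gradient of a device into a few messages, while the other messages cancel in the air. A matching guarantee follows from an asymptotically sharp bound on the energy that the messages carry in a fixed direction. We then give a selection rule whose guaranteed tolerance does not depend on $k$ or $d$. Our averaging over the largest entries adapts the cup-game argument of Dietz and Sleator [11], and the new rule is a deterministic analogue of length-squared sampling [12].

## II. System Model

### A. Federated Learning with Error Accumulation

The tasks in [1] interact only through the set of scheduled devices and the decoding error. We therefore treat one task and drop its index. The guarantees below can be summed over the tasks, and one stalled task prevents convergence of the total loss.

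The loss is $\mathcal L=\sum_{m=1}^Mw_m\mathcal L_m$ on $\mathbb R^d$, where the data shares $w_m>0$ sum to one. Its minimizer is $\theta^\star$ and its minimum is $\mathcal L^\star$. We assume that $p=d/k\ge2$ is an integer. At round $t$, device $m$ computes $g_{m,t}=\nabla\mathcal L_m(\theta_t)$ and forms
$$c_{m,t}=\operatorname{sp}(\Delta_{m,t}+g_{m,t},k),\qquad \Delta_{m,t+1}=\Delta_{m,t}+g_{m,t}-c_{m,t},\tag{1}$$
with $\Delta_{m,1}=0$. Here $\operatorname{sp}(\cdot,k)$ keeps the $k$ entries of largest magnitude, with ties broken arbitrarily. We call (1) an accumulator with inputs $g_{m,t}$ and messages $c_{m,t}$. It satisfies
$$\|\Delta_{m,t+1}\|\le r\left(\|\Delta_{m,t}\|+\|g_{m,t}\|\right).\tag{2}$$

### B. Over-the-Air Aggregation with Outages

Under truncated channel inversion, only a set $\mathcal M_t$ of devices transmits. As in [1, Algorithm 1], every device executes (1), whether or not it transmits. The edge server (ES) updates
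$$\theta_{t+1}=\theta_t-\eta\left(\frac{\sum_{m\in\mathcal M_t}w_mc_{m,t}}{\sum_{m\in\mathcal M_t}w_m}+\xi_t\right).\tag{3}$$
The decoding error $\xi_t$ includes noise and inter-task interference, and is treated as a bounded disturbance. A schedule has *outage level* $q<1$ if $\sum_{m\notin\mathcal M_t}w_m\le q$ for all $t$.

Fix $\beta>1$ and $\beta_1\ge0$.

**Assumption 1.** $\mathcal L$ is twice continuously differentiable and $\Omega$-strongly convex, with $L$-Lipschitz gradient.

**Assumption 2 (per-device bound).** $\|\nabla\mathcal L_m(\theta)\|^2\le\beta_1+\beta\|\nabla\mathcal L(\theta)\|^2$ for all $m$ and $\theta$.

**Assumption 2′ (mean-square bound).** $\sum_mw_m\|\nabla\mathcal L_m(\theta)\|^2\le\beta_1+\beta\|\nabla\mathcal L(\theta)\|^2$ for all $\theta$.

Assumptions 1–4 of [1] imply Assumptions 1 and 2, and are equivalent to them when each device holds one sample. Assumption 2 implies Assumption 2′.

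We call $q$ *tolerable* if, for all $0<\Omega\le L$, there is an $\eta>0$ such that $\theta_t\to\theta^\star$ for every instance with $\beta_1=0$ and $\xi_t=0$, every initial point, and every schedule of outage level $q$. The number of devices and their weights are part of the instance. Let $q_{\rm dev}$ and $q_{\rm ms}$ be the suprema of the tolerable levels under Assumptions 1 and 2 and under Assumptions 1 and 2′, respectively. Then $q_{\rm ms}\le q_{\rm dev}$.

## III. Outage Tolerance of OA-FMTL

### A. A Stalling Example

We first limit what any analysis of (1) and (3) can guarantee.

**Theorem 1.** *Let $\ell\ge2$ be an integer and let $0<\alpha\le1$ satisfy*
$$\alpha\beta>1+\frac{(\ell-1)^2}{p-1}.\tag{4}$$
*If $L/\Omega$ is sufficiently large, then for every $\eta>0$ there are an instance with at most $2\ell+1$ devices and a schedule of outage level $\alpha/\ell$ such that $\theta_t\not\to\theta^\star$. The instance has $\beta_1=0$ and $\xi_t=0$, and satisfies Assumptions 1 and 2′. For $\alpha=1$, it also satisfies Assumption 2. No device is silent more than once in any $\ell$ consecutive rounds.*

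*Proof:* See Appendix A. ∎

In the example, the global gradient occupies $k$ coordinates. On the other coordinates, paired devices have small opposite gradients. These accumulate and take up most of the transmissions, so a device sends the useful coordinates at most once in $\ell$ rounds. It is silent in exactly those rounds. After a finite start-up, the noiseless aggregate is zero forever, so more accurate decoding cannot help.

The example also shows that the user selection error cannot be bounded independently of $k$. For $\alpha=1$ and $\eta<2/L$, this error has norm at least $\|\nabla\mathcal L(\theta_t)\|$ in every round with an outage. The estimate [1, (35)] bounds it by $(2\sqrt\beta/\ell)\|\nabla\mathcal L(\theta_t)\|$, and therefore fails when $\ell>2\sqrt\beta$.

### B. Directional Energy of the Messages

Lost messages impede descent through their components along the gradient. We therefore bound the messages of one accumulator in a fixed direction. For a coordinate set $U$ with complement $O$, let $x^U$ and $x^O$ be the restrictions of $x$.

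**Lemma 1.** *There are numbers $\varepsilon_p\to0$, depending only on $p$, with the following property. For every unit vector $u$ there is a set $U$ such that, for all inputs $g_1,\dots,g_T$ to an initially empty accumulator,*
$$\sum_t\langle u^O,c_t\rangle^2\le\varepsilon_p\sqrt p\,E^2,\tag{5a}$$
$$\sum_t\langle u^U,c_t\rangle^2\le\sqrt p\,(XY+\varepsilon_pE^2),\tag{5b}$$
$$\sum_t|\langle u^U,c_t\rangle|\le\sqrt T\,X,\tag{5c}$$
*where $X^2=\sum_t\|g_t^U\|^2$, $Y^2=\sum_t\|g_t^O\|^2$ and $E^2=X^2+Y^2$.*

*Moreover, for any initial state, if the inputs of the $2p$ rounds ending at $t$ have norm at most $G$, then*
$$\|c_t\|\le\sqrt{8p}\,G.\tag{6}$$

*Proof:* See Appendix B. ∎

Since $XY\le E^2/2$, it follows that, as $p\to\infty$,
$$\sum_t\langle u,c_t\rangle^2\le\left(\tfrac12+o(1)\right)\sqrt{d/k}\,\sum_t\|g_t\|^2 .\tag{7}$$
The constant $1/2$ is optimal. Take the reference accumulator of Appendix A with $\ell=\lfloor\sqrt p\rfloor$, $\|h\|<1$ and $u=v$. Its input energy is at most $2T$. The values $\langle v,c_t\rangle$ sum to $T-O(1)$ as $T\to\infty$, and every nonzero value after the start-up is at least $\ell$.

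### C. Convergence Analysis

For a schedule of outage level $q$, define
$$\chi_{m,t}=1-\frac{(1-q)\,\mathbf 1\{m\in\mathcal M_t\}}{\sum_{m'\in\mathcal M_t}w_{m'}} .$$
Then $\chi_{m,t}\in[0,1]$ and $\sum_mw_m\chi_{m,t}=q$. The aggregate in (3) equals $(1-q)^{-1}\sum_mw_m(1-\chi_{m,t})c_{m,t}$. Let $D_t^2=\sum_mw_m\|\Delta_{m,t}\|^2$.

Consider an interval of $T$ rounds, and let $D$ be the value of $D_t$ at its start. Let $G$ bound the local gradient norms in each of its rounds, individually under Assumption 2 and in weighted root mean square under Assumption 2′.

**Lemma 2.** *Let Assumption 1 and either Assumption 2 or 2′ hold. Suppose that there are constants $\gamma<1$ and $K_0$ such that, for every such interval and every unit vector $u$,*
$$\sum_t\sum_mw_m\chi_{m,t}|\langle u,c_{m,t}\rangle|\le\frac{\gamma TG}{\sqrt\beta}+K_0\sqrt T\,(G+D).\tag{8}$$
*Then there are $\eta_0,\rho,C>0$, depending only on $d,k,\beta,q,\Omega,L,\gamma,K_0$, such that for all $0<\eta\le\eta_0$,*
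$$\mathcal L(\theta_t)-\mathcal L^\star\le C\Big(e^{-\rho\eta t}\big(\mathcal L(\theta_1)-\mathcal L^\star\big)+\beta_1+\sup_s\|\xi_s\|^2\Big).\tag{9}$$

*Proof:* See Appendix C. ∎

To state the resulting guarantee, define
$$\psi(\beta)=\max\{xy:\ x\ge1,\ y\ge0,\ x^2+y^2=\beta\}=\begin{cases}\sqrt{\beta-1},&1<\beta\le2,\\ \beta/2,&\beta\ge2.\end{cases}$$

**Theorem 2.** *Under Assumption 1, the bound (9) holds for all sufficiently small $\eta$, uniformly over instances and schedules of outage level $q$, in each of the following cases:*

1. *Assumption 2 holds and $q<1/\sqrt{8p\beta}$.*
2. *Assumption 2′ holds, $q=\vartheta/\sqrt p$ with $0<\vartheta<1/\psi(\beta)$, and $p\ge p_0(\vartheta,\beta)$.*

*Proof:* See Appendix D. ∎

Theorems 1 and 2 combine into our main result.

**Corollary 1.** *For fixed $\beta>1$ and $d/k\to\infty$,*
$$q_{\rm ms}=\frac{1+o(1)}{\psi(\beta)}\sqrt{\frac kd}.\tag{10}$$
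*For $1<\beta\le2$, the same formula holds for $q_{\rm dev}$. For all $p\ge2$ and $\beta>1$,*
$$\frac1{\sqrt{8p\beta}}\le q_{\rm dev}\le\frac1{\big\lceil\sqrt{(p-1)(\beta-1)}\,\big\rceil}.\tag{11}$$

*Proof:* The lower bounds follow from Theorem 2 and $q_{\rm ms}\le q_{\rm dev}$. For the upper bound in (11), apply Theorem 1 with $\alpha=1$ and $\ell=\lceil\sqrt{(p-1)(\beta-1)}\rceil$. The case $\ell=1$ is trivial. This also gives the upper bound in (10) for $\beta\le2$. For $\beta\ge2$, take $\alpha=2/\beta$ and $\ell=\lfloor\sqrt p\rfloor$. ∎

Hence the convergence guarantee of [1] extends to arbitrarily small $k/d$, but only with an outage level that vanishes as $\sqrt{k/d}$. For $\beta>2$, we do not determine the constant of $q_{\rm dev}$. The two sides of (11) then differ by a factor of at most $4\sqrt2$.

### D. Energy-Ranked Sparsification

We now show that sparsity itself does not force this loss. Fix $\varepsilon>0$. Let each device keep a score vector $\sigma_t$, with $\sigma_1=0$, and compute
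$$\nu_t(i)=\frac{g_t(i)^2}{\|g_t\|}+\frac{\varepsilon\|g_t\|}{d},\tag{12}$$
where $\nu_t=0$ if $g_t=0$. The device selects the set $\mathcal K_t$ of the $k$ largest entries of $\sigma_t+\nu_t$. Its message is the restriction of $\Delta_t+g_t$ to $\mathcal K_t$. Clearing both vectors on $\mathcal K_t$ gives $\sigma_{t+1}$ and $\Delta_{t+1}$. The messages are still $k$-sparse, and the device does not need to know whether they arrive.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let*
$$(1+\varepsilon)\,\beta\,q\ln(e/q)<1.\tag{13}$$
*Then energy-ranked sparsification satisfies (9) for all sufficiently small $\eta$, uniformly over instances and schedules of outage level $q$.*

*Proof:* See Appendix E. ∎

Condition (13) does not involve $k$ or $d$. The admissible learning rate and the constants in (9) still depend on $k$, $d$ and $\varepsilon$, and we have not optimized them.

## IV. Numerical Illustration

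The table evaluates (11) and (13) for $\beta=2$ and $\varepsilon=0.01$. No simulation is involved. The bound of [1] gives no long-run contraction in any row.

| $k/d$ | Top-$k$ tolerates every $q$ below | Top-$k$ fails at $q$ equal to | Energy ranking tolerates |
|---|---|---|---|
| $10^{-1}$ | 0.079 | 1/3 | 0.18 |
| $10^{-2}$ | 0.025 | 1/10 | 0.18 |
| $10^{-3}$ | 0.0079 | 1/32 | 0.18 |
| $10^{-4}$ | 0.0025 | 1/100 | 0.18 |

For example, at $k/d=10^{-3}$, silencing at most two of 64 devices per round can stop training permanently. The failing schedules are matched to the accumulators. We make no claim of failure under fading that is independent across rounds.

## V. Conclusion

For smooth strongly convex losses and fixed dissimilarity $\beta>1$, we showed that the worst-case outage tolerance of OA-FMTL has order $\sqrt{k/d}$, even with perfect decoding and the best constant learning rate. We found the asymptotic constant under the mean-square gradient bound, and under the per-device bound for $\beta\le2$. Under the per-device bound, changing only the ranking of the coordinates gives a tolerance that stays bounded away from zero as $k/d\to0$.

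## Appendix A: Proof of Theorem 1

If $\eta\ge2/L$, take one device, the loss $\frac L2\|\theta\|^2$, a nonzero $k$-sparse $\theta_1$, and no outage. Then $\theta_{t+1}=(1-\eta L)\theta_t$ does not tend to zero. From now on, let $\eta<2/L$.

*1) Reference accumulator.* Put $n=p-1$ and split the coordinates into blocks $B_0,\dots,B_n$ of size $k$. Let $v_i=\mathbf 1_{B_i}/\sqrt k$, $v=v_0$ and $h=\sum_{i=1}^n\lambda_iv_i$. By (4), we can choose
$$\lambda_i>\frac{\ell-1}n\quad(1\le i\le n),\qquad 1+\|h\|^2<\alpha\beta,$$
with all pairwise ratios of $\lambda_0=1,\lambda_1,\dots,\lambda_n$ irrational.

Feed $v+h$ to an empty accumulator in every round. The *age* of a block is the number of inputs it holds just before selection. The norm of block $i$ is $\lambda_i$ times its age. No two blocks tie, so exactly one block is sent per round. The input $v-h$ leads to the same selections. Let $\mathcal R$ be the set of rounds in which $B_0$ is sent.

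For $t\ge n$, one of $B_1,\dots,B_n$ was not sent in the preceding $n-1$ rounds. It has age at least $n$, and hence norm above $\ell-1$. Therefore
$$t\in\mathcal R,\ t\ge n\quad\Longrightarrow\quad B_0\text{ has age at least }\ell\text{ in round }t.\tag{14}$$

By (2), all ages are bounded, so only finitely many strict comparisons occur. Thus there is a $\delta\in(0,1/2)$ such that the selections are unchanged when the inputs are multiplied by arbitrary factors in $[1-\delta,1]$.

*2) Trajectory.* Put $t_0=n+\ell$ and assume $L/\Omega\ge2t_0/\delta$, so that $\eta\Omega t_0\le\delta$. Let $\mathcal L(\theta)=\frac\Omega2\|\theta\|^2$ and $\theta_1=v$. Take devices $(j,\pm)$ for $j=0,\dots,\ell-1$, each of weight $\alpha/(2\ell)$. If $\alpha<1$, add a device with weight $1-\alpha$ and zero loss. At $\theta_t=x_tv$, prescribe
$$g_{(j,\pm),t}=\frac{\Omega x_t}{\alpha}\big(v\pm\mathbf 1\{t>j\}\,h\big).\tag{15}$$

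While the $x_t$ stay in $[1-\delta,1]$, pair $j$ sends $B_0$ in the rounds $t\le j$ and $t\in\mathcal R+j$. In all other rounds, its two messages cancel.

Schedule every device before round $t_0$. By induction, $\theta_t$ remains a multiple of $v$, the sequence $x_t$ is nonincreasing, and $1-x_t\le\eta\Omega t_0\le\delta$ for $t\le t_0$. Here we use that the amount sent on $B_0$ cannot exceed the amount fed in.

For $t\ge t_0$, silence pair $j$ exactly when $t-j\in\mathcal R$. By (14), at most one pair is silent per round, and the outages of each pair are at least $\ell$ rounds apart. All remaining messages cancel. Hence $\theta_t=x_{t_0}v\ne0$ for all $t\ge t_0$.

*3) Local losses.* It remains to realize (15). Pair $\ell-1$ sends $B_0$ in rounds $1,\dots,\ell-1$, so $x_1>\dots>x_\ell$. The finite set $\mathcal X_j=\{x_t:t>j\}$ therefore contains none of $x_1,\dots,x_j$.

Take $\epsilon>0$ smaller than half the distance between any two distinct values of $x_t$. Let $\phi:[0,\infty)\to[0,1]$ be smooth, equal to one near zero, equal to zero on $[\epsilon,\infty)$, and satisfy $|z\phi'(z)|\le\epsilon$. A slowly varying function of $\ln z$ has these properties. Define
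$$P_j(\theta)=\sum_{x\in\mathcal X_j}\Omega x\,\langle h,\theta-xv\rangle\,\phi(\|\theta-xv\|),\qquad \mathcal L_{(j,\pm)}=\frac{\mathcal L\pm P_j}{\alpha}.$$
These losses are smooth, have weighted sum $\mathcal L$, and produce (15).

In the ball of radius $\epsilon$ around $xv$,
$$\|\nabla(\mathcal L\pm P_j)\|\le\Omega\Big(x\sqrt{1+\|h\|^2}+\epsilon+\epsilon x\|h\|\Big),\qquad\|\nabla\mathcal L\|\ge\Omega(x-\epsilon).$$
Outside these balls, $P_j=0$. For small $\epsilon$, we thus have $\|\nabla\mathcal L_{(j,\pm)}\|^2\le(\beta/\alpha)\|\nabla\mathcal L\|^2$ everywhere. This gives Assumption 2′, and also Assumption 2 when $\alpha=1$. ∎

**Remark 1.** The non-convex terms, which depend on $\eta$, stagger the pairs and enforce the per-device bound. If entire rounds may be lost, two quadratic losses suffice:
$$\mathcal L_\pm(\theta)=\tfrac12\|\theta\|^2\pm\langle v,\theta\rangle\langle h,\theta\rangle .$$
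They satisfy Assumption 2′ with $\beta=1+\|h\|^2$, and they are strongly convex when $\|h\|<1$. If the rounds in $\mathcal R$ are lost, the model never leaves $\theta_1=v$, whatever the learning rate. By (14), these rounds have long-run frequency at most $1/\ell$.

## Appendix B: Proof of Lemma 1

*1) Sorted recursion.* Let $y_t$ list the magnitudes of $\Delta_t+g_t$ in decreasing order, followed by zeros. Let $S$ delete the first $k$ entries of a sequence. The sorted magnitudes of $\Delta_t$ are $Sy_{t-1}$. Sorting magnitudes is nonexpansive in both $\ell_1$ and $\ell_2$, so
$$y_t=Sy_{t-1}+\delta_t,\qquad\|\delta_t\|\le\|g_t\|.\tag{16}$$

Let $R_j(t)$ be the norm of the first $jk$ entries of $y_t$, divided by $\sqrt j$. Then $\|c_t\|=R_1(t)$. Deleting the largest entries cannot increase a mean square, so (16) gives
$$R_j(t)\le R_{j+1}(t-1)+\|g_t\|/\sqrt j .$$
Apply this for $j=1,\dots,b-1$, and then unroll (16) back to a round $s\le t-b+1$. We obtain
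$$\|c_t\|\le\sqrt k\,\|S^{\,t-b+1-s}y_s\|_\infty+\sum_{j=1}^{t-s}\frac{\|g_{t-j+1}\|}{\sqrt{\min(j,b)}}.\tag{17}$$

For $b=\lceil p/2\rceil$ and $s=t-b+1-p$, the first term vanishes. The sum is at most $G\big(2\sqrt{b-1}+p/\sqrt b\big)\le\sqrt{8p}\,G$. This proves (6).

For the rest of the proof, the accumulator starts empty and the inputs are extended by zero to all integer times. Put $J=\lceil p^{3/5}\rceil$ and $b=\lceil p^{9/10}\rceil$. Let $U$ consist of the $Jk$ largest coordinates of $u$ in magnitude.

*2) Level of the accumulator.* Add $g_t^O$ and $g_t^U$ one after the other. This splits $\delta_t=\delta_t'+\delta_t''$ with
$$\|\delta_t'\|\le\|g_t^O\|,\qquad\|\delta_t''\|_1\le\|g_t^U\|_1\le\sqrt{Jk}\,\|g_t\| .$$
Let $\bar y_s$ be the mean of the first $bk$ entries of $y_s$. Unrolling (16) gives
$$\bar y_s=\frac1{bk}\sum_{j=0}^{p-1}\ \sum_{i=jk+1}^{jk+bk}\big(\delta'_{s-j}(i)+\delta''_{s-j}(i)\big).$$

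Apply the Cauchy–Schwarz inequality to the $\delta'$ part and sum over $s$. Each entry occurs for at most $b$ values of $j$, so the squared $\ell_2$ norm of this part over $s$ is at most $(p/k)Y^2$. By Minkowski's inequality, the $\delta''$ part has $\ell_2$ norm at most $p\sqrt{Jk}\,E/(bk)$. Hence
$$\Big(k\sum_s\bar y_s^2\Big)^{1/2}\le\sqrt p\,Y+\frac{p\sqrt J}{b}E.\tag{18}$$

*3) Largest message in a window.* Partition time into windows $W=[t_W,t_W+b-1]$. Put $s_W=t_W-2b+1$ and $\Theta_W=\max_{t\in W}\|c_t\|$. Among the $b$ possible offsets of the partition, choose one with $b\sum_W\bar y_{s_W}^2\le\sum_s\bar y_s^2$.

Apply (17) with $s=s_W$. Since $\|S^by_s\|_\infty\le\bar y_s$ and $\sum_{j\le3b}1/\min(j,b)\le3+\ln b$,
$$\Theta_W\le\sqrt k\,\bar y_{s_W}+\Big((3+\ln b)\sum_{i=s_W+1}^{t_W+b-1}\|g_i\|^2\Big)^{1/2}.$$
Each round appears in at most three of these sums. With (18), we get
$$Z:=\Big(b\sum_W\Theta_W^2\Big)^{1/2}\le\sqrt p\,Y+\Big(\frac{p\sqrt J}b+\sqrt{3b(3+\ln b)}\Big)E=\sqrt p\,\big(Y+o(1)E\big).\tag{19}$$
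The $o(1)$ term depends only on $p$.

*4) Projection on $u$.* Outside $U$ we have $|u(i)|\le1/\sqrt{Jk}$. Since $c_t$ is $k$-sparse, $|\langle u^O,c_t\rangle|\le\|c_t\|/\sqrt J$. The left side of (5a) is therefore at most $Z^2/J=O(p^{2/5})E^2$, which proves (5a).

Write $c_t=c_t'+c_t''$, where $c_t'$ holds the coordinates selected for the first time in the current window. Within a window, the vectors $c_t'$ have disjoint supports. Hence
$$\sum_{t\in W}\langle u^U,c_t'\rangle^2\le\Theta_W^2 .$$
The entries of the vectors $c_t''$ are sums of inputs from the current window, and each input entry is used at most once. Hence
$$\sum_{t\in W}\langle u^U,c_t''\rangle^2\le\Theta_W\sum_{t\in W}|\langle u^U,c_t''\rangle|\le\Theta_W\sum_{t\in W}\|g_t^U\|.$$
Summing over the windows and using the Cauchy–Schwarz and Minkowski inequalities, we obtain
$$\Big(\sum_t\langle u^U,c_t\rangle^2\Big)^{1/2}\le\frac Z{\sqrt b}+\sqrt{ZX}.$$
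Since $Z/\sqrt b=O(p^{1/20})E$, (19) gives (5b).

Finally, $\sum_t|c_t(i)|\le\sum_t|g_t(i)|$ for each $i$. The left side of (5c) is thus at most $\sum_t\|g_t^U\|\le\sqrt T\,X$. ∎

## Appendix C: Proof of Lemma 2

Take $\eta\le1$. Below, $K$ denotes constants depending only on the parameters listed in the lemma, and $K_T$ may also depend on $T$. Put
$$\zeta=\sqrt{\beta_1}+\sup_t\|\xi_t\|,\qquad G_t=\sqrt\beta\,\|\nabla\mathcal L(\theta_t)\|+\sqrt{\beta_1}.$$
Besides (8) and the second identity in (1), the only properties of the sparsifier that we use are $D_1=0$ and
$$D_{t+1}\le r(D_t+2G_t),\qquad\sum_mw_m\big(\|\Delta_{m,t}\|+\|c_{m,t}\|\big)\le K(D_t+G_t).\tag{20}$$
These follow from (1) and (2).

Consider an interval of $T$ rounds that starts at $\theta$, and mark values after the interval by primes. Let
$$F=\mathcal L(\theta)-\mathcal L^\star,\qquad\Gamma=\|\nabla\mathcal L(\theta)\|,\qquad H=\Gamma+D+\zeta.$$
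Induction using (3), (20) and Assumption 1 gives $\|\theta_t-\theta\|\le\eta K_TH$ during the interval and at its end. Consequently,
$$G:=\max_tG_t\le\sqrt\beta\,\Gamma+\zeta+\eta K_TH.$$

With $\bar\Delta=\sum_mw_m\Delta_m$, summing (1) and (3) gives
$$\theta'-\theta=-\frac\eta{1-q}\Big[\sum_t\nabla\mathcal L(\theta_t)+\bar\Delta-\bar\Delta'-\sum_{t,m}w_m\chi_{m,t}c_{m,t}\Big]-\eta\sum_t\xi_t .$$
By (20), $\|\bar\Delta\|+\|\bar\Delta'\|\le K(D+G)$. Choose a unit vector $u$ with $\nabla\mathcal L(\theta)=\Gamma u$. Smoothness and (8) yield
$$F'\le F-\frac\eta{1-q}\Big[(1-\gamma)T\Gamma^2-K\sqrt T\,\Gamma(\Gamma+D)-KT\Gamma\zeta\Big]+\eta^2K_TH^2 .$$

By (20), we also have $D'\le r^TD+2G/(1-r)$. For all large $T$, Young's inequality therefore gives constants $K_1,K_2>0$, independent of $T$, such that
$$F'\le F-\tfrac14(1-\gamma)\eta T\Gamma^2+\eta K_1D^2+\eta K_T\zeta^2+\eta^2K_TH^2,$$
$$D'^2\le\tfrac14D^2+K_2(\Gamma^2+\zeta^2)+\eta^2K_TH^2 .$$

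Fix such a $T$ with $(1-\gamma)T/4\ge2K_1K_2+2$, and set $V=F+2K_1\eta D^2$. Then
$$V'\le V-2\eta\Gamma^2-\tfrac12\eta K_1D^2+\eta K_T\zeta^2+\eta^2K_TH^2.$$
For small $\eta$, the last term is absorbed by the others. Using $\Gamma^2\ge2\Omega F$ and taking $2\Omega\eta\le1/8$, we get
$$V'\le V-\eta\Gamma^2-\tfrac14\eta K_1D^2+\eta K_T\zeta^2\le(1-2\Omega\eta)V+\eta K_T\zeta^2 .$$

Iterating this over consecutive intervals proves (9) at their endpoints. Inside an interval, smoothness and $\Gamma^2\le2LF$ give
$$\mathcal L(\theta_t)-\mathcal L^\star\le F+\eta K_TH^2\le K_T(V+\zeta^2),$$
which proves (9) for all $t$. ∎

## Appendix D: Proof of Theorem 2

By Lemma 2, it suffices to verify (8).

*Case 1.* By (20), the first $2p$ rounds of an interval contribute at most $K(G+D)$. By (6), each later round contributes at most $q\sqrt{8p}\,G$. Thus (8) holds with $\gamma=q\sqrt{8p\beta}<1$.

*Case 2.* Add the initial content of each accumulator to its first input in the interval. The messages are unchanged, and Lemma 1 applies to all devices with the same set $U$. Let $\bar X^2=T^{-1}\sum_mw_mX_m^2$, and define $\bar Y$ and $\bar E$ likewise. Then $\bar X^2+\bar Y^2=\bar E^2$ and $\bar E\le G+D/\sqrt T$.

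Use $\sum_mw_m\chi_{m,t}^2\le q$, the Cauchy–Schwarz inequality and (5). The left side of (8), divided by $T$, is at most
$$\min\Big\{\bar X,\sqrt{\vartheta\bar X\bar Y}\Big\}+2\sqrt{\vartheta\varepsilon_p}\,\bar E.\tag{21}$$

On the compact arc $x^2+y^2=\beta$ with $x,y\ge0$, we have $\min\{x,\sqrt{\vartheta xy}\}<1$, because $x\ge1$ implies $\vartheta xy\le\vartheta\psi(\beta)<1$. Let $\gamma_0<1$ be the maximum of this function on the arc. By homogeneity, (21) is at most $\gamma\bar E/\sqrt\beta$, where $\gamma=\gamma_0+2\sqrt{\beta\vartheta\varepsilon_p}$. For large $p$ we have $\gamma<1$, and (8) follows. ∎

## Appendix E: Proof of Theorem 3

From (12), $\|\nu_t\|_1=(1+\varepsilon)\|g_t\|$ and $|g_t(i)|\le\frac12\sqrt{d/\varepsilon}\,\nu_t(i)$. The accumulated error is therefore bounded entrywise by a constant multiple of the score. The scores themselves follow (1) with inputs $\nu_t$. Hence (20) holds with
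$$D_t^2=(1+\varepsilon)^{-2}\sum_mw_m\|\sigma_{m,t}\|^2.$$
Appendix C applies with this $D_t$, so it remains to prove (8). Number the rounds of the interval $1,\dots,T$, and first consider one device.

*1) Reduction to the lost score.* Let $e_t$ be the sum of $\sigma_t+\nu_t$ over $\mathcal K_t$. Each entry of the initial content $\Delta_1$ is sent at most once, so this content contributes at most $\|\Delta_1\|$ to $\sum_t\chi_t|\langle u,c_t\rangle|$.

For $i\in\mathcal K_t$, the rest of $c_t(i)$ is a sum of $\tau_{i,t}$ inputs from the interval. By the Cauchy–Schwarz inequality and (12), its square is at most $G\tau_{i,t}(\sigma_t+\nu_t)(i)$. Moreover, $\sum_t\sum_{i\in\mathcal K_t}u(i)^2\tau_{i,t}\le T$. A second application of the Cauchy–Schwarz inequality gives
$$\sum_t\chi_t|\langle u,c_t\rangle|\le\|\Delta_1\|+\Big(GT\sum_t\chi_te_t\Big)^{1/2}.\tag{22}$$

*2) Bound on the lost score.* Sort $\sigma_t+\nu_t$ decreasingly, and let $Q_t(j)$ be the sum of its $j$-th group of $k$ entries, with $Q_t(j)=0$ for $j>p$. Then $Q_t$ is nonincreasing and $Q_t(1)=e_t$. The differences $Q_{t+1}(j)-Q_t(j+1)$ are nonnegative and sum to $\|\nu_{t+1}\|_1$.

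Let $A_s$ be the least concave majorant of $j\mapsto\sum_{i=0}^{j-1}\chi_{s+i}$ on $\{0,\dots,T-s+1\}$. Its increments lie in $[0,\chi_s^*]$, where
$$\chi_s^*=\max_{s\le t\le T}\frac{\chi_s+\dots+\chi_t}{t-s+1}.$$
Define $\Phi_s=\sum_j\big(A_s(j)-A_s(j-1)\big)Q_s(j)$.

Minimality of $A_{s+1}$ gives $\chi_s+A_{s+1}(j-1)\le A_s(j)$. Since $Q_s$ is nonnegative and nonincreasing, summation by parts yields
$$\chi_sQ_s(1)+\sum_j\big(A_{s+1}(j)-A_{s+1}(j-1)\big)Q_s(j+1)\le\Phi_s .$$
Hence $\chi_se_s+\Phi_{s+1}\le\Phi_s+\chi^*_{s+1}\|\nu_{s+1}\|_1$ for $s<T$. Also, $\Phi_T=\chi_Te_T$ and $\Phi_1\le\|\sigma_1\|_1+\chi_1^*\|\nu_1\|_1$. Telescoping gives
$$\sum_t\chi_te_t\le\|\sigma_1\|_1+(1+\varepsilon)G\sum_s\chi_s^*.\tag{23}$$

*3) Averaging over the devices.* We use the one-sided Hardy–Littlewood maximal inequality. Scanning from left to right covers $\{s:\chi_s^*>x\}$ by disjoint intervals on which the mean of $\chi$ exceeds $x$. This set thus has at most $\sum_t\chi_t/x$ elements. Averaging over the devices and integrating over $x$, we get
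$$\sum_mw_m\sum_s\chi_{m,s}^*\le T\int_0^1\min(1,q/x)\,dx=Tq\ln(e/q).$$

By (22), (23) and Jensen's inequality, the left side of (8) is at most
$$TG\sqrt{(1+\varepsilon)q\ln(e/q)}+K\sqrt T\,(G+D).$$
Thus (8) holds with $\gamma^2=(1+\varepsilon)\beta q\ln(e/q)<1$. ∎
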